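\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xb}{\overline{X}}
\newcommand{\he}{\widehat{\varepsilon}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\kb}{\bar\kappa}
\newcommand{\Vsp}{V^{\mathrm{sp}}}
\newcommand{\Vdev}{V^{\mathrm{dev}}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
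\newcommand{\hs}{\vspace{3mm}}

\title[The Cost of Planning with Long-Run Prices]{The Worst-Case Cost of Planning with Long-Run Prices in a Mean-Field Model of Irreversible Investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the stationary mean-field equilibrium of A\"id, Basei and Ferrari, firms with quadratic operating costs invest as if the price in each macroeconomic regime stayed at its long-run level. Since the regime is common to all firms, aggregate production in fact fluctuates within each regime, and output is sold at a different, spot price. We determine how large the resulting error can be. Suppose that the power inverse demand has exponent $\alpha\in(0,1)$, that the price floor covers the user cost of capital, and that firms' size has finite variance. Then the realized value of a firm falls short of its planned value by at most $2-e\ln2\approx11.6\%$ of its operating costs, whatever the number of regimes and the size and frequency of the shocks. The constant is best possible. For each fixed $\alpha\le2/3$ the best constant is $2-2^{1+\alpha}/(1+\alpha)$. The worst case is approached with patient firms and many regimes, which describe rare booms whose size is Pareto of index two. We also show that $\alpha=1$ is the exact threshold for approximate optimality. The gain of a firm that responds to spot prices is bounded by a universal multiple of operating costs if $\alpha\le1$, and it admits no such bound if $\alpha>1$, even with two regimes. The proofs rest on a decomposition of revenues by vintage and on a sharp martingale inequality.
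\end{abstract}

\maketitle

{\textbf{Keywords}}: stationary mean-field equilibrium; irreversible investment; regime switching; common noise; martingale inequalities.

\smallskip

{\textbf{MSC2020 subject classification}}: 49N80, 60G44, 91A16, 93E20.

\section{Introduction}

We study the accuracy of the pricing rule on which the model of \citet{ABF} is built. In that model a continuum of firms expand their capacity irreversibly. Each firm is exposed to its own Brownian productivity shocks, and all firms are exposed to one Markov chain, the regime of the economy. A firm does not forecast the path of the price. It attaches to each regime the price at which the long-run average production of that regime would be sold, and it invests optimally against these finitely many prices. This rule reduces an infinite-dimensional problem to a system of algebraic equations, and it yields an explicit value $V^\star$ for the average firm.

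The authors point out that the resulting criterion differs from the cash-flows that firms will actually receive, but they do not estimate the difference. The difference does not disappear as the number of firms grows. Just after a boom, capacity is far above the average of the current regime, while at the end of a long slump it is below that average. The spot price therefore moves within each regime, and it is low when firms have most to sell. One could hope that the error is always negligible, so that the stationary equilibrium essentially solves the game with common noise. One could also fear that large and rare shocks make $V^\star$ meaningless. We show that the truth lies in between, and we compute the worst case.

\hs

\noindent{\bf Mathematical results.} We allow any finite number of regimes. We assume that the price floor covers the user cost of capital and that the stationary size of firms has a finite second moment. Let $\Vsp$ be the value of the equilibrium strategy when output is sold at the spot price, let $C^\star$ be the present value of its operating costs, and let $\alpha$ be the exponent of the inverse demand. Our main result states that, for $0<\alpha<1$,
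\begin{equation}\label{eq:intro}
0\le V^\star-\Vsp\le(2-e\ln2)\,C^\star,
\end{equation}
and that no smaller constant is valid for all economies. For fixed $\alpha\le2/3$, which includes the value $1/2$ used in the calibration of \citet{ABF}, the best constant is $2-2^{1+\alpha}/(1+\alpha)$.

With many regimes neither the investment thresholds nor the stationary law are tractable, and the proof computes neither. It proceeds in three steps. First, we cut a firm's capacity into horizontal layers and attach to each layer a date, its \emph{vintage}. The first-order condition for investment becomes an identity between revenues and vintages. Second, we prove that a square-integrable positive stopping time $X$ of a filtration $(\mathcal G_\ell)$ satisfies
\begin{equation}\label{eq:intro2}
\E\Big[X^{1-\alpha}\int_0^X\E[X\,|\,\mathcal G_\ell]^\alpha\,d\ell\Big]\ge\frac{2^\alpha}{1+\alpha}\,\E[X^2],\qquad 0<\alpha\le\tfrac23,
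\end{equation}
together with an entropy inequality that handles larger $\alpha$. Third, we reverse time. Vintages become first passage times, and the stationary capacity becomes a stopping time in a filtration indexed by the layers. This turns \eqref{eq:intro2} and its companion into \eqref{eq:intro}.

\hs

\noindent{\bf Economic results.} For $\alpha<1$, long-run prices never understate profitability, and the overstatement is limited however violent the cycle is. As the discount rate becomes small relative to depreciation (net of volatility), the worst possible ratio $\Vsp/V^\star$ tends to $e\ln2-1\approx88.4\%$. The worst economies have long slumps, interrupted by brief booms whose size is Pareto of index two (Section~\ref{ssec:ladder}).

We then ask how much a single firm can gain by responding to the spot price. If $\alpha\le1/2$, its value never exceeds $V^\star$, so that \eqref{eq:intro} also bounds its gain. If $\alpha\le1$, the gain is at most $3C^\star$. For every $\alpha>1$, the gain can be an arbitrarily large multiple of $C^\star$ with only two regimes (Section~\ref{ssec:two}). The restriction $\alpha<1$ of \citet{ABF} is thus, up to its endpoint, exactly the range in which such a guarantee exists. Finally, for $\alpha<1$, we bound the surplus that a fully informed planner could add (Section~\ref{ssec:welfare}).

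\hs

\noindent{\bf Related literature.} Replacing the state of an industry by its long-run average is the idea behind the oblivious equilibrium of \citet{WBV08}. The work closest to ours is \citet{WBV10}, which extends that notion to aggregate shocks and develops error bounds to be evaluated numerically for a given model. Forecasts based on a few moments are studied by \citet{KS} and \citet{IW}, and \citet{MR} formulate mean-field games with general non-rational expectations. Approximate equilibria of mean-field games with common noise are known when that noise is small \citep{ARY} or fast \citep{DGT}. For stationary games of singular control, approximate Nash properties are proved by \citet{CDF} and, with regime switching, by \citet{DFT}; in both papers the mean field is a constant. Our bounds are non-asymptotic and uniform over the common shock. We are not aware of an earlier sharp bound of this kind.

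The description of optimal capacity as a running supremum, and the first-order condition behind it, come from \citet{BEK} and \citet{RS}; see also \citet{Fe}. Our vintage identity is that condition, read as a dual predictable projection. Inequality \eqref{eq:intro2} is a relative of the inequalities of Hardy and Doob, whose extremal laws are also of Pareto type \citep{DG,KW}. Its proof combines pathwise estimates with terms of mean zero, in the spirit of \citet{ABPST}. The inequality itself appears to be new.

\hs

\noindent{\bf Structure of the paper.} Section~\ref{sec:model} sets up the model and states the main theorem. Section~\ref{sec:econ} presents the worst-case economies and the consequences for profitability and welfare. Section~\ref{sec:proof} proves the upper bounds. Appendix~\ref{sec:app} contains the remaining proofs.

\section{The Model and the Main Result}\label{sec:model}

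Let $\eps=(\eps_t)_{t\in\mathbb R}$ be a stationary, irreducible, right-continuous Markov chain with $d$ states, generator $P$ and stationary law $\pi$. Let $B$ be an independent two-sided Brownian motion. The chain is common to all firms, whereas $B$ is specific to the representative firm. We denote by $(\mathcal F_t)$ the augmented filtration generated by the past of $\eps$ and the past increments of $B$, and we write $\E_i:=\E[\,\cdot\,|\,\eps_0=i]$. One unit of capacity held at time $s$ becomes, at time $t\ge s$,
\[
G_{s,t}:=\exp\Big(-\delta(t-s)-\frac12\int_s^t\sigma^2_{\eps_r}dr+\int_s^t\sigma_{\eps_r}dB_r\Big),
\]
where $\delta>0$ and $\sigma_i\ge0$. Given a square-integrable, $\mathcal F_0$-measurable initial capacity $x>0$ and an adapted, nondecreasing, c\`adl\`ag cumulative investment $\xi$ with $\xi_{0-}=0$, capacity is
\[
Y_t=xG_{0,t}+\int_{[0,t]}G_{s,t}\,d\xi_s,\qquad t\ge0 .
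\]
In the notation of \citet{ABF}, $d\xi=Y\circ dI$. Fix $\rho,c,\kappa>0$, and call $Y$ \emph{admissible} if $\E\int_0^\infty e^{-\rho t}Y_t^2dt<\infty$. Its payoff against a price process $S$ is
\begin{equation}\label{eq:J}
\begin{aligned}
J(Y;S)&:=\E\int_{[0,\infty)}e^{-\rho t}\big((S_tY_t-cY_t^2)\,dt-\kappa\,d\xi_t\big)\\
&\phantom{:}=\kappa\E[x]+\E\int_0^\infty e^{-\rho t}\big((S_t-\kb)Y_t-cY_t^2\big)dt,
\end{aligned}
\end{equation}
where $\kb:=\kappa(\rho+\delta)$ is the user cost of capital. The second equality follows from Fubini's theorem and the martingale property of $e^{\delta t}G_{0,t}$. In regime $i$, an aggregate production $q$ is sold at the price $\varphi_i+\zeta_iq^{-\alpha}$, with $\zeta_i,\alpha>0$. An \emph{economy} is a choice of $d$ and of all these parameters that satisfies the following.

\begin{assumption}\label{ass}
\emph{(i)} $\varphi_i\ge\kb$ for every $i$; \quad \emph{(ii)} $\E\big[\sup_{s\le0}G_{s,0}^2\big]<\infty$.
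\end{assumption}

Condition (ii) says that stationary operating costs are finite (see \eqref{eq:X} below). It holds if $\bar\sigma^2:=\max_i\sigma_i^2<2\delta$, because $(G_{-s,0}^r)_{s\ge0}$ is then a supermartingale for some $r>2$. Condition (i) takes the place of the condition $\varphi_i>\rho+\delta$ of \citet{ABF}, which implies it when $\kappa\le1$. Both conditions hold for the parameters in Table~1 of that paper.

\begin{definition}\label{def}
A vector $Q\in(0,\infty)^d$ is a \textbf{stationary mean-field equilibrium} if, for the \textbf{long-run prices} $\eta_i:=\varphi_i+\zeta_iQ_i^{-\alpha}$, the maximizer of $J(\,\cdot\,;\eta_\eps)$ and the chain have a joint stationary law under which the mean capacity, conditional on regime $i$, is $Q_i$.
\end{definition}

For $d=2$ this is the notion of \citet{ABF}. Proposition~\ref{prop:eq} shows that an equilibrium exists, and that in every equilibrium firms keep their capacity above barriers $a_i>0$. The stationary capacity of a firm is then
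\begin{equation}\label{eq:X}
X_t:=\sup_{s\le t}a_{\eps_s}G_{s,t},\qquad\text{and}\qquad Q_i=\E_i[X_0].
\end{equation}
Our upper bounds apply to every equilibrium, so uniqueness plays no role.

Given the path of $\eps$, firms are independent and identically distributed. By the law of large numbers, the actual aggregate production and the \emph{spot price} are
\[
\Xb_t:=\E\big[X_t\,\big|\,\eps_s,\ s\le t\big],\qquad S^{\mathrm{sp}}_t:=\varphi_{\eps_t}+\zeta_{\eps_t}\Xb_t^{-\alpha}.
\]
The spot price is bounded, since $\Xb_t\ge\min_ia_i$. For a firm with initial capacity $x=X_0$, define
\[
V^\star:=J(X;\eta_\eps),\qquad \Vsp:=J(X;S^{\mathrm{sp}}),\qquad \Vdev:=\sup_YJ(Y;S^{\mathrm{sp}}),\qquad C^\star:=\frac c\rho\,\E[X_0^2].
\]
The \emph{planned value} $V^\star$ is the quantity studied in Section~3.4 of \citet{ABF}. The \emph{realized value} $\Vsp$ is what the same strategy earns on the market, $\Vdev$ is the value of the best unilateral deviation, and $C^\star$ is the present value of operating costs. Finally, set
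\[
K_\alpha:=2-\frac{2^{1+\alpha}}{1+\alpha},\qquad K^\star:=\max_{0<\alpha<1}K_\alpha=2-e\ln2=0.1158\ldots
\]
The maximum is attained at $\alpha^\star:=1/\ln2-1\approx0.443$.

\begin{theorem}\label{thm}{\rm[Worst-case cost of long-run prices]}
\begin{itemize}
\item[(i)] In every equilibrium of every economy with $0<\alpha<1$,
\[
0\le V^\star-\Vsp\le K^\star C^\star .
\]
If $\alpha\le2/3$, the same holds with $K_\alpha$ in place of $K^\star$.
\item[(ii)] Fix $\alpha\in(0,1)$ and $\rho,\delta>0$. The supremum of $(V^\star-\Vsp)/C^\star$, over the equilibria of all economies with these three parameters, is at least $\frac{2\delta}{2\delta+\rho}K_\alpha$. Since $\rho/\delta$ can be arbitrarily small, the constants in \emph{(i)} are best possible.
\item[(iii)] In every equilibrium of every economy,
\[
\Vdev\le V^\star\quad\text{if }\alpha\le\tfrac12,\qquad\qquad \Vdev-\Vsp\le3C^\star\quad\text{if }\alpha\le1 .
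\]
For every $\alpha>1$, the ratio $(\Vdev-\Vsp)/C^\star$ is unbounded over the equilibria of two-regime economies.
\end{itemize}
\end{theorem}

\begin{remark}
The examples behind \emph{(ii)} use an unbounded number of regimes. We do not determine the best constant for fixed $d$. For fixed $\alpha\in(2/3,1)$ we only locate it in $[K_\alpha,K^\star]$. We do not claim that the constant $3$ in \emph{(iii)} is optimal.
\end{remark}

\section{Worst-Case Economies and Economic Implications}\label{sec:econ}

We build examples by choosing the barriers first and the demand afterwards. Section~\ref{ssec:step1} constructs a map $a\mapsto N(a)$, with $N_i(a)\ge a_i$, such that the barriers $a$ are optimal at the prices $\kb+2cN_i(a)$. Given $P$, $a$, $\alpha$, $\rho$, $\delta$, $c$ and a common volatility $\sigma$ with $\sigma^2<2\delta$, define $Q$ by \eqref{eq:X} and put
\begin{equation}\label{eq:recipe}
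\kappa:=2,\qquad\varphi_i:=\kb,\qquad\zeta_i:=2cN_i(a)\,Q_i^\alpha .
\end{equation}
By Proposition~\ref{prop:eq}, $Q$ is an equilibrium with barriers $a$. We take $\sigma>0$ small, so that the examples also meet the requirements $\rho>2\bar\sigma^2$ and $\varphi_i>\rho+\delta$ of \citet{ABF}. Their requirement that switching rates be less than one can be met by changing the unit of time.

\subsection{Rare booms of Pareto size}\label{ssec:ladder}

Fix $q>1$, an integer $m\ge2$ and $\mu\in(0,1)$. Let $(w_k)_{k=1}^m$ be the probability vector proportional to $(q^{-2k})_{k=1}^m$. The \emph{ladder economy} has regimes $0,1,\dots,m$. Its nonzero transition rates and its barriers are
\begin{equation}\label{eq:ladder}
P_{0,k}=\mu w_k,\qquad P_{k,k-1}=1/\mu,\qquad a_0=\mu,\qquad a_k=q^k,\qquad 1\le k\le m .
\end{equation}
Regime $0$ is a long slump. It ends with a jump to a random rung of the ladder, from which the economy quickly steps down. A firm that observes rung $k$ plans with the average capacity over all the booms that pass through that rung. Actual capacity, however, is determined by the rung at which the current boom started.

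\begin{prop}\label{prop:ladder}
For $0<\alpha<1$, the economies \eqref{eq:recipe}--\eqref{eq:ladder} satisfy
\[
\liminf_{q\downarrow1}\ \liminf_{m\to\infty}\ \liminf_{\mu\downarrow0}\ \lim_{\sigma\downarrow0}\ \frac{V^\star-\Vsp}{C^\star}\ \ge\ \frac{2\delta}{2\delta+\rho}\,K_\alpha .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

The constant has a simple origin. A Pareto variable of index two, conditioned to exceed a level, has mean equal to twice that level. In the limit, the ratio of planned to actual production, weighted by planned revenue, is uniform on $(0,2)$. The $\alpha$-th moment of this law is $2^\alpha/(1+\alpha)$.

\subsection{Two regimes}\label{ssec:two}

Let $d=2$, $a_1=1$ and $a_2=b\in(0,1)$. Late in a long slump, capacity has decayed to $b$, but firms still plan with the average $Q_2$. The spot price, net of the user cost, is then at least of order $b^{1-\alpha}$. If $\alpha>1$ and $b$ is small, a firm that notices this earns a large rent.

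\begin{prop}\label{prop:two}
Let $\alpha>1$ and $P_{12}=P_{21}=\lambda$, with $0<\lambda<2\delta(\alpha-1)$. The economies \eqref{eq:recipe} with $a=(1,b)$ satisfy
\[
\lim_{b\downarrow0}\ \liminf_{\sigma\downarrow0}\ \frac{\Vdev-\Vsp}{C^\star}=\infty .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

Two regimes also produce a visible shortfall when $\alpha=1/2$. For $\sigma=0$ and $\theta:=P_{21}/\delta$, one has $\E_2[X_0^r]=(\theta+rb^{\theta+r})/(\theta+r)$. By \eqref{eq:gap} below and $N_2\ge b$,
\[
\liminf_{P_{12}\to\infty}\ \lim_{\sigma\downarrow0}\ \frac{V^\star-\Vsp}{C^\star}\ \ge\ \frac{2b\,\big(Q_2-Q_2^{1/2}\,\E_2[X_0^{1/2}]\big)}{\E_2[X_0^2]} .
\]
For $\theta=1/4$ and $b=1/9$ the right-hand side exceeds $0.037$. This is about one third of the universal bound, and it holds for every discount rate.

\subsection{Profitability of patient firms}

The cost $C^\star$ is a convenient scale because it is positive for all discount rates. When firms are patient, it can be replaced by the planned value.

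\begin{corollary}\label{cor:patient}
For $\theta\in(0,1)$, let $\Gamma(\theta)$ be the infimum of $\Vsp/V^\star$ over the equilibria of all economies with $0<\alpha<1$ and $\rho\le\theta(2\delta-\bar\sigma^2)$. In these economies $V^\star>0$, and
\[
1-\frac{1+\theta}{1-\theta}K^\star\le\Gamma(\theta)\le1-K^\star .
\]
In particular, $\Gamma(\theta)\to e\ln2-1=0.8841\ldots$ as $\theta\downarrow0$.
\end{corollary}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\subsection{Social cost of the pricing rule}\label{ssec:welfare}

Let $\alpha<1$, and let $U_i(q):=\varphi_iq+\zeta_iq^{1-\alpha}/(1-\alpha)$ be the gross surplus of consumers. Suppose that a planner takes over the stationary industry at time zero and prescribes an admissible strategy $Y$ to all firms. With $\overline Y_t:=\E[Y_t\,|\,\eps_s,\ s\le t]$, total surplus is
\[
W(Y):=\E\int_{[0,\infty)}e^{-\rho t}\big((U_{\eps_t}(\overline Y_t)-cY_t^2)\,dt-\kappa\,d\xi_t\big).
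\]

\begin{corollary}\label{cor:welfare}
In every equilibrium of every economy with $0<\alpha<1$,
\[
\sup_YW(Y)-W(X)\le\frac{V^\star-\Vsp}{1-\alpha}\le2(1+\ln2-\sqrt2)\,C^\star<0.56\,C^\star .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\section{Vintage Decomposition and Proof of Theorem~\ref{thm}}\label{sec:proof}

The lower bounds in Theorem~\ref{thm} are Propositions~\ref{prop:ladder} and~\ref{prop:two}. The upper bounds are obtained as follows.
\begin{enumerate}
\item \textbf{First step} (Section~\ref{ssec:step1}): we express long-run prices through vintages, and we bound the gain from deviating when the price is misspecified.
\item \textbf{Second step} (Section~\ref{ssec:step2}): we prove the martingale inequalities. This step does not refer to the model.
\item \textbf{Third step} (Section~\ref{ssec:step3}): we apply these inequalities in reversed time.
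\end{enumerate}

\subsection{First step: Expressing prices through vintages}\label{ssec:step1}

Fix $a\in[0,\infty)^d$ and define $X$ by \eqref{eq:X}. For $s\le t$, let
\[
X_{s,t}:=\sup_{s\le r\le t}a_{\eps_r}G_{r,t}
\]
be the capacity at time $t$ of a firm that enters at time $s$ with no capacity and follows the barriers $a$. Put
\[
u_i(a):=\E_i\int_0^\infty e^{-\rho t}G_{0,t}X_{0,t}\,dt,\qquad N(a):=(\rho+\delta-P)\,u(a).
\]
By Assumption~\ref{ass}(ii) and stationarity, $u(a)$, $N(a)$ and $\E_i[X_0]$ are finite and Lipschitz in $a$. The \emph{vintage} of the layer $\ell\in(0,X_t)$ is
\[
\tau_t(\ell):=\sup\{s\le t:\ a_{\eps_s}G_{s,t}>\ell\}.
\]
Since $s\mapsto a_{\eps_s}G_{s,t}$ is right-continuous,
\begin{equation}\label{eq:tau}
\tau_t(\ell)>s\iff\ell<X_{s,t},\qquad s<t .
\end{equation}

We also use the reversed processes $\he_s:=\eps_{(-s)-}$ and $\hG_s:=G_{-s,0}$, $s\ge0$. Here $\he$ is a right-continuous Markov chain with rates $\pi_jP_{ji}/\pi_i$. Because $\sigma_\eps$ is piecewise constant, $\hG$ is obtained from $\he$ and the independent Brownian motion $\widehat B_s:=B_0-B_{-s}$ in the same way as $G_{0,\cdot}$ is obtained from $(\eps,B)$. Almost surely $\he_0=\eps_0$ and $X_0=\sup_{s\ge0}a_{\he_s}\hG_s$. The first passage time
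\[
T_\ell:=\inf\{s\ge0:\ a_{\he_s}\hG_s>\ell\}
\]
equals $-\tau_0(\ell)$ for $0<\ell<X_0$, and it is infinite for $\ell\ge X_0$.

\begin{lemma}\label{lem:vintage}
Write $N=N(a)$. For every nonnegative predictable process $Z$,
\begin{equation}\label{eq:vintage}
\E\int_0^\infty e^{-\rho t}N_{\eps_t}Z_t\,dt=\E\int_0^\infty e^{-\rho t}\int_0^{X_{0,t}}G_{\tau_t(\ell),t}\,Z_{\tau_t(\ell)}\,d\ell\,dt .
\end{equation}
Moreover,
\begin{equation}\label{eq:N}
\pi_iN_i=\E\int_0^{X_0}e^{-\rho T_\ell}\,\hG_{T_\ell}\one_{\{\he_{T_\ell}=i\}}\,d\ell .
\end{equation}
In particular $N_i\ge a_i$, and $N_i=0$ if $a_i=0$.
\end{lemma}

\begin{proof}
Write $Z_t=G_{0,t}H_t$. Each side of \eqref{eq:vintage} is the integral of $H$ against a finite measure on the predictable $\sigma$-field of $\Omega\times(0,\infty)$, the one on the left being a priori signed. Take $H=\one_{A\times(s,\infty)}$, with $s\ge0$ and $A\in\mathcal F_s$. Given $\mathcal F_s$ and the path of $\eps$, the mean of $G_{s,t}$ is $e^{-\delta(t-s)}$. As $(\rho+\delta-P)^{-1}N=u$, the left-hand side equals $\E[\one_Ae^{-\rho s}G_{0,s}u_{\eps_s}]$. By \eqref{eq:tau}, the right-hand side equals
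\[
\E\Big[\one_A\int_s^\infty e^{-\rho t}G_{0,t}X_{s,t}\,dt\Big],
\]
which is the same number by the Markov property. These sets form a generating $\pi$-system that contains the whole space, so the two measures coincide. This shows that $N\ge0$ and proves \eqref{eq:vintage}.

Now take $Z_t=\one_{\{\eps_{t-}=i\}}$. The left-hand side of \eqref{eq:vintage} is $\pi_iN_i/\rho$. By stationarity and \eqref{eq:tau}, the right-hand side is
\[
\int_0^\infty e^{-\rho t}\,\E\int_0^{X_0}\one_{\{T_\ell<t\}}\,\hG_{T_\ell}\one_{\{\he_{T_\ell}=i\}}\,d\ell\,dt,
\]
and \eqref{eq:N} follows. The last two claims hold because $T_\ell=0$ for $\ell<a_{\eps_0}$, and because $a_{\he_{T_\ell}}\hG_{T_\ell}\ge\ell$ by right-continuity.
\end{proof}

The next result is a verification theorem that allows for an error in the price.

\begin{prop}\label{prop:verif}
Let $a\in(0,\infty)^d$, $n_i:=2cN_i(a)$, $\eta_i:=\kb+n_i$ and $X^x_t:=xG_{0,t}\vee X_{0,t}$. Then $X^x$ is the unique maximizer of $J(\,\cdot\,;\eta_\eps)$. Moreover, for every bounded progressively measurable $S\ge\kb$ and every admissible $Y$,
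\begin{equation}\label{eq:regret}
J(Y;S)-J(X^x;S)\le\frac12\,\E\int_0^\infty e^{-\rho t}X^x_t\,\frac{(S_t-\eta_{\eps_t})^2}{n_{\eps_t}}\,dt .
\end{equation}
\end{prop}

\begin{proof}
The process $X^x/G_{0,\cdot}$ is nondecreasing, so $X^x$ is a capacity process. It is admissible by Assumption~\ref{ass}(ii). Let $\psi\ge-1$ be a bounded predictable process equal to $(S-\eta_\eps)/n_\eps$, $\PP\otimes dt$-a.e., and let $D:=Y-X^x$. By \eqref{eq:J},
\begin{equation}\label{eq:diff}
J(Y;S)-J(X^x;S)=c\,\E\int_0^\infty e^{-\rho t}\big(2N_{\eps_t}(1+\psi_t)D_t-2X^x_tD_t-D_t^2\big)dt .
\end{equation}
Let $t>0$ not be a jump time of $\eps$, let $0<\ell<X_{0,t}$, and write $\tau=\tau_t(\ell)\in(0,t]$. Then
\begin{equation}\label{eq:irrev}
G_{\tau,t}Y_{\tau-}\le Y_t,\qquad G_{\tau,t}X^x_{\tau-}=X^x_t .
\end{equation}
The first relation is irreversibility. The second is clear if $\tau=t$. If $\tau<t$, it follows from $X^x_t=G_{\tau,t}X^x_{\tau-}\vee X_{\tau,t}$ and $X_{\tau,t}\le\ell<X^x_t$.

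Set $\Psi_t:=\int_0^{X_{0,t}}\psi_{\tau_t(\ell)}d\ell$. Apply \eqref{eq:vintage} to $Z=(1+\psi)Y_-$ and to $Z=(1+\psi)X^x_-$, and subtract. By \eqref{eq:irrev},
\[
\E\int_0^\infty e^{-\rho t}N_{\eps_t}(1+\psi_t)D_t\,dt\le\E\int_0^\infty e^{-\rho t}D_t\,(X_{0,t}+\Psi_t)\,dt .
\]
If $X_{0,t}<X^x_t$, then $X^x_t=xG_{0,t}\le Y_t$. Hence $D_tX_{0,t}\le D_tX^x_t$ in all cases, and \eqref{eq:diff} gives
\[
J(Y;S)-J(X^x;S)\le c\,\E\int_0^\infty e^{-\rho t}(2D_t\Psi_t-D_t^2)\,dt .
\]
For $\psi=0$ this proves optimality and uniqueness. In general, by the Cauchy--Schwarz inequality,
\[
2D_t\Psi_t-D_t^2\le\Psi_t^2\le X^x_t\int_0^{X_{0,t}}\psi^2_{\tau_t(\ell)}\,d\ell .
\]
Using \eqref{eq:irrev}, and then \eqref{eq:vintage} with $Z=\psi^2X^x_-$, we obtain \eqref{eq:regret}.
\end{proof}

\begin{prop}\label{prop:eq}
A vector $Q$ is an equilibrium if and only if there is $a\in(0,\infty)^d$ such that
\begin{equation}\label{eq:eq}
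Q_i=\E_i[X_0],\qquad 2cN_i(a)=\varphi_i-\kb+\zeta_iQ_i^{-\alpha}\qquad\text{for all }i .
\end{equation}
Every economy has an equilibrium.
\end{prop}

\begin{proof}
We use the Poincar\'e--Miranda theorem \citep[see][]{Ku}: a continuous map from a box of $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$-th component is nonpositive on the lower $i$-th face and nonnegative on the upper $i$-th face.

Given $Q$, let $n_i:=\eta_i-\kb>0$. By Lemma~\ref{lem:vintage}, the theorem applies to $2cN(a)-n$ on $\prod_i[0,n_i/2c]$, and it yields a zero with positive coordinates. By Proposition~\ref{prop:verif}, the optimal capacity is $X^x$. Since $|X^x_t-X_t|\le|x-X_0|\,G_{0,t}\to0$ a.s., the only stationary law of $(X^x,\eps)$ is the law of $(X_0,\eps_0)$. This proves the equivalence.

For existence, apply the theorem on $[0,L]^d$ to the map with components
\[
\E_i[X_0]^\alpha\,\big(2cN_i(a)-\varphi_i+\kb\big)-\zeta_i .
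\]
The $i$-th component is negative when $a_i=0$. It is positive when $a_i=L$ is large, because $\E_i[X_0]\ge a_i$ and $N_i\ge a_i$.
\end{proof}

\subsection{Second step: A sharp martingale inequality}\label{ssec:step2}

In this subsection, $(\mathcal G_\ell)_{\ell\ge0}$ is any filtration satisfying the usual conditions, $X>0$ is a stopping time with $\E[X^2]<\infty$, and $M$ is the c\`adl\`ag version of $M_\ell=\E[X\,|\,\mathcal G_\ell]$. For $F\ge0$, define
\[
\Delta(F):=\frac1{\E[X^2]}\,\E\int_0^XX\,F\Big(\frac{M_\ell}X\Big)d\ell .
\]
We shall use the nonnegative convex functions
\[
F_\alpha(r):=1-r^\alpha+\alpha(r-1)\quad(0<\alpha<1),\qquad F_{\rm ent}(r):=r\ln r-r+1,\qquad F_{\rm sq}(r):=(r-1)^2 .
\]

\begin{prop}\label{prop:mart}
The following inequalities hold:
\begin{itemize}
\item[(a)] $2\Delta(F_\alpha)\le K_\alpha$ for $0<\alpha\le2/3$;
\item[(b)] $\Delta(F_{\rm ent})\le1+\ln2-\sqrt2$;
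\item[(c)] $2\Delta(F_\alpha)\le K^\star$ for $0<\alpha<1$;
\item[(d)] $\Delta(F_{\rm sq})\le3$.
\end{itemize}
\end{prop}

The restriction $\alpha\le2/3$ enters only through the following lemma.

\begin{lemma}\label{lem:convex}
Let $0<\alpha\le2/3$ and $A(y):=1+\frac{2\alpha}{1+\alpha}(y-1)$. The function
\[
h(y):=(1-\alpha)\big[1+\alpha(2y-1)\ln y-A(y)\ln A(y)\big]+(1+\alpha)y^\alpha
\]
is convex on $(0,\infty)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mart}]
Since $\{X>\ell\}\in\mathcal G_\ell$, every nonnegative adapted measurable process $H$ satisfies
\begin{equation}\label{eq:proj}
\E\Big[X\int_0^XH_\ell\,d\ell\Big]=\E\int_0^XM_\ell H_\ell\,d\ell .
\end{equation}
In particular $\E\int_0^XM_\ell\,d\ell=\E[X^2]$, so that (a) is equivalent to \eqref{eq:intro2}. Let $M^*:=\sup_\ell M_\ell\ge X$. Doob's inequality gives $\E[(M^*)^2]\le4\E[X^2]$. This proves (d), because
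\[
\E[X^2]\,\Delta(F_{\rm sq})=\E\Big[\frac1X\int_0^XM_\ell^2\,d\ell\Big]-\E[X^2].
\]

\textbf{Step 1: An identity.} Let $0<\alpha\le1$. For $0<\ell\le X$, put
\[
y_\ell:=\frac{M_\ell}{2\ell},\qquad v_\ell:=\frac{1+\alpha}{2^\alpha\ell^{1+\alpha}}\int_0^\ell M_k^\alpha\,dk,\qquad\text{so that}\qquad \ell v'_\ell=(1+\alpha)(y_\ell^\alpha-v_\ell)\quad\text{a.e.}
\]
Since $M_\ell\ge\ell$ on $\{X\ge\ell\}$, we have $y\ge1/2$ and $v\ge2^{-\alpha}\ge1/2$. For a process $Z$, write
\[
\av Z:=\frac1{\E[X^2]}\,\E\int_0^X2\ell\,Z_\ell\,d\ell .
\]
This is an average with respect to a probability measure, and $\av y=1$ by \eqref{eq:proj}.

We first check integrability. With $\Theta_\ell:=M^*/\ell\ge1$, we have $y\le\Theta$, $v\le2\Theta$ and
\[
\int_0^X\ell\,\Theta_\ell(1+\ln\Theta_\ell)\,d\ell\le2(M^*)^2 .
\]
A multiple of $\Theta(1+\ln\Theta)$ dominates every term averaged below, except those containing $y^\alpha/v$. To handle these, let
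\[
H_\ell:=(\ell\ln v_\ell)'=\ln v_\ell+(1+\alpha)\big(y_\ell^\alpha/v_\ell-1\big).
\]
As $\ell\ln v_\ell\to0$ when $\ell\downarrow0$, we have $\int_0^XH_\ell\,d\ell=X\ln v_X\le2M^*$. Hence $\int_0^Xy_\ell^\alpha/v_\ell\,d\ell$ is at most a constant times $M^*$, and \eqref{eq:proj} gives $\av{y^{1+\alpha}/v}<\infty$.

We now compute $\E[X^2\ln v_X]$ in two ways. Since $(\ell^2\ln v)'=\ell(H+\ln v)$, it equals $\E\int_0^X\ell(H+\ln v)\,d\ell$. By \eqref{eq:proj}, it also equals $\E\int_0^X2\ell yH\,d\ell$. Subtracting, we find
\begin{equation}\label{eq:key}
\Big\langle\frac2{1+\alpha}(y-1)\ln v+(2y-1)\Big(\frac{y^\alpha}v-1\Big)\Big\rangle=0 .
\end{equation}
We shall combine \eqref{eq:key} with the elementary inequality
\begin{equation}\label{eq:tangent}
z\ge w(1+\ln z-\ln w),\qquad z,w>0 .
\end{equation}

\textbf{Step 2: Proof of (a).} Inequality \eqref{eq:intro2} reads $\E[X^2v_X]\ge\E[X^2]$. We have $(\ell^2v)'=\ell\big((1-\alpha)v+(1+\alpha)y^\alpha\big)$, and $\ell^2v_\ell\to0$ as $\ell\downarrow0$. So we must show that
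\begin{equation}\label{eq:goal}
\av{(1-\alpha)v+(1+\alpha)y^\alpha}\ge2 .
\end{equation}
Write $A=A(y)=2y-1-\frac2{1+\alpha}(y-1)$, so that $A>0$ and $\av A=1$. As $2y-1\ge0$, we may insert $y^\alpha/v-1\ge\alpha\ln y-\ln v$ into \eqref{eq:key}. This gives
\[
\av{A\ln v}\ge\alpha\av{(2y-1)\ln y}.
\]
By \eqref{eq:tangent} with $z=v$ and $w=A$, it follows that
\[
\av v\ge1+\av{\alpha(2y-1)\ln y-A\ln A}.
\]
The left-hand side of \eqref{eq:goal} is therefore at least $\av{h(y)}$. By Lemma~\ref{lem:convex} and Jensen's inequality, $\av{h(y)}\ge h(1)=2$.

\textbf{Step 3: Proof of (b).} Take $\alpha=1$ in Step 1. By Fubini's theorem,
\[
\int_0^XM_\ell\ln(X/\ell)\,d\ell=\int_0^X\ell v_\ell\,d\ell .
\]
Hence
\[
\Delta(F_{\rm ent})=\frac1{\E[X^2]}\,\E\int_0^XM_\ell\ln\frac{M_\ell}X\,d\ell=\ln2-\av{v/2-y\ln y}.
\]
Let $\gamma:=1/\sqrt2$ and $\widetilde A:=\gamma(2y-1)-(y-1)=(2\gamma-1)y+1-\gamma$, so that $\widetilde A\ge1-\gamma$ and $\av{\widetilde A}=\gamma$. Inserting \eqref{eq:tangent}, with $z=y/v$ and $w=\gamma$, into \eqref{eq:key}, we get
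\[
\av{\widetilde A\ln v}\ge\gamma(1-\ln\gamma)-1+\gamma\av{(2y-1)\ln y}.
\]
Then \eqref{eq:tangent}, with $z=v/2$ and $w=\widetilde A$, gives
\[
\av{v/2-y\ln y}\ge2\gamma-1-\gamma\ln\gamma+\av{\widetilde h(y)},\qquad \widetilde h(y):=-\ln y-\widetilde A\ln\frac{2\widetilde A}y .
\]
The function $\widetilde h$ is convex, since $y^2\widetilde h''(y)=1-(1-\gamma)^2/\widetilde A>0$. Thus $\av{\widetilde h(y)}\ge\widetilde h(1)=-\gamma\ln(2\gamma)$. As $2\gamma^2=1$, we conclude that $\av{v/2-y\ln y}\ge\sqrt2-1$.

\textbf{Step 4: Proof of (c).} For fixed $r$, the map $\alpha\mapsto F_\alpha(r)$ is concave on $[0,1]$ and vanishes at both ends. Consequently,
\begin{equation}\label{eq:compare}
F_\alpha\le\tfrac32\alpha\,F_{2/3}\quad\text{for }\alpha\ge\tfrac23,\qquad\qquad F_\alpha\le(1-\alpha)F_{\rm ent}\quad\text{for all }\alpha .
\end{equation}
For $\alpha\le2/3$, use (a). For $2/3\le\alpha\le4/5$, we get $2\Delta(F_\alpha)\le\frac65K_{2/3}<0.1142$. For $\alpha\ge4/5$, we get $2\Delta(F_\alpha)\le\frac25(1+\ln2-\sqrt2)<0.1116$. Both numbers are less than $K^\star$.
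\end{proof}

\subsection{Third step: Reversing time}\label{ssec:step3}

Fix an equilibrium $Q$ with barriers $a$, and write
\[
n_i:=2cN_i(a),\qquad z_i:=\zeta_iQ_i^{-\alpha},\qquad R:=Q_{\eps_0}/\Xb_0 .
\]
By \eqref{eq:eq} and Assumption~\ref{ass}(i), $z_i\le n_i$. Let $(\widehat{\mathcal F}_s)$ be the augmented filtration of $(\he,\widehat B)$, and set $\mathcal G_\ell:=\widehat{\mathcal F}_{T_\ell}$. Since $\ell\mapsto T_\ell$ is nondecreasing and right-continuous, $(\mathcal G_\ell)$ satisfies the usual conditions. Moreover $\{X_0\le\ell\}=\{T_\ell=\infty\}\in\mathcal G_\ell$. Thus $X:=X_0$ is a stopping time, and we define $M$ and $\Delta$ from it as in Section~\ref{ssec:step2}.

\begin{prop}\label{prop:transfer}
For every convex $F:(0,\infty)\to[0,\infty)$,
\[
\frac1\rho\,\E\big[n_{\eps_0}\Xb_0F(R)\big]\le2\Delta(F)\,C^\star .
\]
\end{prop}

\begin{proof}
Let $f_i:=\E_i[XF(Q_i/X)]\ge0$. The function $x\mapsto xF(Q_i/x)$ is convex, so Jensen's inequality gives
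\[
\E\big[n_{\eps_0}\Xb_0F(R)\big]\le2c\sum_i\pi_iN_if_i .
\]
On $\{X>\ell\}$, the values of $a_{\he_s}\hG_s$ before $T_\ell$ do not exceed $\ell$. Hence $X=\sup_{s\ge T_\ell}a_{\he_s}\hG_s$ on this event. By the strong Markov property, the law of $X/\hG_{T_\ell}$ given $\mathcal G_\ell$ is there the law of $X$ given $\eps_0=i$, evaluated at $i=\he_{T_\ell}$. Therefore, on $\{X>\ell\}$,
\[
M_\ell=\hG_{T_\ell}Q_{\he_{T_\ell}},\qquad\E\big[XF(M_\ell/X)\,\big|\,\mathcal G_\ell\big]=\hG_{T_\ell}f_{\he_{T_\ell}} .
\]
Together with \eqref{eq:N}, this yields
\begin{equation}\label{eq:exact}
\sum_i\pi_iN_if_i=\E\int_0^Xe^{-\rho T_\ell}\,XF(M_\ell/X)\,d\ell\le\Delta(F)\,\E[X^2],
\end{equation}
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
(i) We have $\eta_{\eps_0}-S^{\rm sp}_0=z_{\eps_0}(1-R^\alpha)$ and $\E_i[\Xb_0(R-1)]=0$. By stationarity,
\begin{equation}\label{eq:gap}
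V^\star-\Vsp=\frac1\rho\,\E\big[\zeta_{\eps_0}\big(Q_{\eps_0}^{1-\alpha}-\Xb_0^{1-\alpha}\big)\big]=\frac1\rho\,\E\big[z_{\eps_0}\Xb_0F_\alpha(R)\big].
\end{equation}
This is nonnegative. Since $z_i\le n_i$, Proposition~\ref{prop:transfer} bounds it by $2\Delta(F_\alpha)C^\star$. We conclude by Proposition~\ref{prop:mart}(a) and (c).

(ii) This is Proposition~\ref{prop:ladder}.

(iii) Apply \eqref{eq:regret} with $x=X_0$ and $S=S^{\rm sp}$. Using $z_i^2/n_i\le z_i$, we obtain
\[
\Vdev-\Vsp\le\frac1{2\rho}\,\E\big[z_{\eps_0}\Xb_0(R^\alpha-1)^2\big].
\]
If $\alpha\le1/2$, then $r^{2\alpha}\le1+2\alpha(r-1)$, that is, $(r^\alpha-1)^2\le2F_\alpha(r)$. By \eqref{eq:gap}, $\Vdev\le V^\star$. If $\alpha\le1$, then $(r^\alpha-1)^2\le F_{\rm sq}(r)$, and Propositions~\ref{prop:transfer} and~\ref{prop:mart}(d) give $\Vdev-\Vsp\le3C^\star$. The case $\alpha>1$ is Proposition~\ref{prop:two}.
\end{proof}

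\appendix
\section{Remaining proofs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
With $s:=1/y$, differentiation gives
\[
\frac{y\,h''(y)}{\alpha(1-\alpha)}=\Lambda(s)-(1+\alpha)s^{1-\alpha},\qquad \Lambda(s):=2+s-\frac{4\alpha}{(1+\alpha)(2\alpha+(1-\alpha)s)} .
\]
Let $s\ge1$. The fraction in $\Lambda$ is at most $4\alpha/(1+\alpha)^2\le1$, so $\Lambda(s)\ge1+s$. On the other hand,
\[
(1+\alpha)s^{1-\alpha}\le(1+\alpha)\big(1+(1-\alpha)(s-1)\big)\le\alpha+s .
\]

Let now $s\le1$. Since $2\alpha+(1-\alpha)s\le1+\alpha$,
\[
\Lambda(s)=\frac{2\alpha}{1+\alpha}+s+\frac{2(1-\alpha)s}{(1+\alpha)(2\alpha+(1-\alpha)s)}\ge\frac{2\alpha}{1+\alpha}+\frac{3s}{(1+\alpha)^2}.
\]
By the arithmetic--geometric mean inequality with weights $\alpha$ and $1-\alpha$, the right-hand side is at least $e^{g(\alpha)}(1+\alpha)s^{1-\alpha}$, where
\[
g(\alpha):=\alpha\ln2+(1-\alpha)\ln\frac3{1-\alpha}-(3-\alpha)\ln(1+\alpha).
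\]
We have $g'(\alpha)=\ln\big(\frac23(1-\alpha^2)\big)+1-\frac{3-\alpha}{1+\alpha}<0$ and $e^{3g(2/3)}=36\,(3/5)^7=78732/78125>1$. Hence $g>0$ on $(0,2/3]$.
\end{proof}

\noindent\emph{The limit $\sigma\downarrow0$ in the examples.} Fix $P$ and $a$ in \eqref{eq:recipe}. As $\sigma\downarrow0$, $\sup_s|\hG_s-e^{-\delta s}|\to0$ almost surely. The convergence also holds in $L^2$: for $\sigma\le\sigma_0<\sqrt\delta$, the process $\hG$ is dominated by the square-integrable variable $\sup_s\exp(\sigma_0\widehat B_s-\delta s)$. By stationarity, $G_{0,t}$, $X_{0,t}$, $X_t$ and $\Xb_t$ converge in $L^2$, uniformly in $t$, to their counterparts for $\sigma=0$. Hence $Q$, $N(a)$ and $\zeta$ converge. The spot prices are uniformly bounded and converge in the same sense, because $\Xb_t\ge\min_ia_i$. It follows that $V^\star$, $\Vsp$ and $C^\star$ are continuous at $\sigma=0$. So is $J(X+\chi G_{0,\cdot};S^{\rm sp})$, for any fixed bounded $\chi\ge0$ that depends only on $(\eps_s)_{s\le0}$. We may therefore take $\sigma=0$ in the next two proofs, so that $\hG_s=e^{-\delta s}$ and $\Xb=X$.

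\begin{proof}[Proof of Proposition~\ref{prop:ladder}]
Under \eqref{eq:recipe} we have $z_i=n_i$, so \eqref{eq:gap} reads
\begin{equation}\label{eq:ratio}
\frac{V^\star-\Vsp}{C^\star}=\frac2{\E[X_0^2]}\sum_{k=0}^m\pi_kN_kf_k,\qquad f_k:=\E_k\big[X_0F_\alpha(Q_k/X_0)\big]\ge0 .
\end{equation}
Let $\nu$ be a random rung with law $(w_k)$, and put $\bar w_k:=\PP(\nu\ge k)$. The balance equations give $\pi_k=\pi_0\mu^2\bar w_k$ for $k\ge1$, so $\pi_0=1-O(\mu^2)$. The reversed chain jumps from $0$ to $1$ at rate $\mu$. It leaves rung $k\ge1$ at rate $1/\mu$, moving to $k+1$ with probability $\bar w_{k+1}/\bar w_k$ and to $0$ otherwise. Each of its excursions from $0$ thus climbs the ladder up to an independent copy of $\nu$. We let $\mu\downarrow0$, with $q$ and $m$ fixed, and estimate the three ingredients of \eqref{eq:ratio}.

\emph{The conditional laws.} Started from $k\ge1$, the chain $\he$ completes its climb in a time of order $\mu$, and then stays in $0$ for a time of order $1/\mu$. So the law of $X_0$ given $\eps_0=k$ converges to the law of $a_\nu$ given $\nu\ge k$. Since $X_0\le a_m$ and $f_k=Q_k-Q_k^\alpha\,\E_k[X_0^{1-\alpha}]$,
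\[
f_k\longrightarrow\E\big[a_\nu F_\alpha(\bar a_k/a_\nu)\,\big|\,\nu\ge k\big],\qquad\bar a_k:=\E[a_\nu\,|\,\nu\ge k].
\]

\emph{The second moment.} Let $t_1<t_2<\dots$ be the times at which $\he$ leaves $0$, and let $\nu_j$ be the height of the excursion that starts at $t_j$. These times have intensity $\pi_0\mu$, and $\nu_j$ is independent of $t_j$. From $X_0^2\le a_m^2\one_{\{\eps_0\ne0\}}+\mu^2+\sum_ja_{\nu_j}^2e^{-2\delta t_j}$ we get
\[
\E[X_0^2]\le\frac\mu{2\delta}\,\E[a_\nu^2]+O(\mu^2).
\]

\emph{The prices.} Let $k\ge2$, and restrict \eqref{eq:N} to the event $\{\eps_0=0,\ e^{-\delta t_1}\ge\mu,\ \nu_1\ge k\}$. On this event, rung $k$ is first reached at time $t_1+\vartheta$. Here $\vartheta$ is a sum of $k-1$ exponential variables of mean $\mu$, independent of $t_1$. Every $\ell$ with $a_{k-1}e^{-\delta t_1}<\ell<a_ke^{-\delta(t_1+\vartheta)}$ has $T_\ell=t_1+\vartheta$. Therefore
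\[
\pi_kN_k\ge\pi_0\bar w_k\int_0^{\delta^{-1}\ln(1/\mu)}\mu e^{-(\mu+\rho+2\delta)s}ds\ \ \E\big[e^{-(\rho+\delta)\vartheta}(a_ke^{-\delta\vartheta}-a_{k-1})^+\big],
\]
and $\liminf_{\mu\downarrow0}\pi_kN_k/\mu\ge\bar w_k(a_k-a_{k-1})/(\rho+2\delta)$.

Combining the three estimates, the lower limit of \eqref{eq:ratio} is at least $\frac{2\delta}{2\delta+\rho}\cdot2\Sigma_{q,m}$, where
\begin{align*}
\Sigma_{q,m}&:=\frac1{\E[a_\nu^2]}\sum_{k=2}^m(a_k-a_{k-1})\,\E\big[a_\nu F_\alpha(\bar a_k/a_\nu)\one_{\{\nu\ge k\}}\big]\\
&\phantom{:}=\frac1m\sum_{r=0}^{m-2}\ \sum_{j=0}^{r}(q^{-j}-q^{-j-1})\,F_\alpha(b_rq^{-j}),\qquad b_r:=\frac{\sum_{j=0}^rq^{-j}}{\sum_{j=0}^rq^{-2j}} .
\end{align*}
Here $r=m-k$. As $r\to\infty$, $b_r\to1+1/q$. By dominated convergence and Ces\`aro's lemma,
\[
\lim_{m\to\infty}\Sigma_{q,m}=\sum_{j\ge0}(q^{-j}-q^{-j-1})\,F_\alpha\big((1+1/q)q^{-j}\big).
\]
As $q\downarrow1$, these Riemann sums converge to $\int_0^1F_\alpha(2s)\,ds=1-\frac{2^\alpha}{1+\alpha}=K_\alpha/2$.
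\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Given $\eps_0=2$, we have $X_0=b\vee e^{-\delta\vartheta}$, with $\vartheta$ exponential of rate $\lambda$. Thus $Q_2\ge q_0:=\lambda/(\lambda+\delta)$. Let $A$ be the event that $\eps=2$ on $[-\delta^{-1}\ln(1/b),0]$, so that $\PP(A)=\frac12b^{\lambda/\delta}$. On $A$, and until the chain leaves regime $2$, we have $X_t=b$ and
\[
S^{\rm sp}_t-\kb=2cN_2\,(Q_2/b)^\alpha\ge2c\,q_0^\alpha\,b^{1-\alpha}.
\]
At all times $S^{\rm sp}_t\ge\kb$ and $X_t\le1$. Consider the strategy $Y_t=X_t+\chi\one_Ae^{-\delta t}$, which buys $\chi>0$ additional units at time zero on $A$. By \eqref{eq:J},
\[
J(Y;S^{\rm sp})-\Vsp\ge c\,\PP(A)\Big(2\chi L-\frac{\chi^2}{\rho+2\delta}\Big),\qquad L:=\frac{q_0^\alpha\,b^{1-\alpha}}{\rho+\delta+\lambda}-\frac1{\rho+\delta}.
\]
For small $b$ we have $L>0$. The choice $\chi=(\rho+2\delta)L$ then gives a gain of at least a positive constant times $b^{\lambda/\delta-2(\alpha-1)}$. This tends to infinity, while $C^\star\le c/\rho$.
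\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:patient}]
Let $\beta:=2\delta-\bar\sigma^2>0$. The equality in \eqref{eq:exact} with $F\equiv1$, together with \eqref{eq:tau}, gives
\[
\E[N_{\eps_0}X_0]=\E\Big[X_0\int_0^{X_0}e^{-\rho T_\ell}d\ell\Big]=\int_0^\infty\rho e^{-\rho s}\,\E[X_0X_{-s,0}]\,ds .
\]
If $X_0>X_{-s,0}$, then $X_0=X_{-s}G_{-s,0}$. Hence
\[
0\le\E[X_0(X_0-X_{-s,0})]\le\E[X_{-s}^2G_{-s,0}^2]\le e^{-\beta s}\,\E[X_0^2].
\]
So $\E[N_{\eps_0}X_0]/\E[X_0^2]$ lies between $\beta/(\beta+\rho)$ and $1$. By \eqref{eq:J}, $V^\star=\kappa\E[X_0]+\frac c\rho\E[2N_{\eps_0}X_0-X_0^2]$, and therefore
\[
\frac{\beta-\rho}{\beta+\rho}\,C^\star\le V^\star-\kappa\E[X_0]\le C^\star .
\]
The left inequality shows that $V^\star\ge\frac{1-\theta}{1+\theta}C^\star>0$. With Theorem~\ref{thm}(i), it gives the lower bound on $\Gamma(\theta)$.

For the upper bound, use the ladder economies with $\alpha=\alpha^\star$ and $\rho/\delta$ small. Increasing $c$ in \eqref{eq:recipe} changes neither $X$ nor $(V^\star-\Vsp)/C^\star$, and it makes $\kappa\E[X_0]/C^\star$ arbitrarily small. The right inequality and Proposition~\ref{prop:ladder} then give $\Gamma(\theta)\le1-K^\star$.
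\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
For admissible $Y$,
\[
W(Y)=J(Y;\eta_\eps)+\E\int_0^\infty e^{-\rho t}\big(U_{\eps_t}(\overline Y_t)-\eta_{\eps_t}\overline Y_t\big)dt .
\]
The first term is maximized by $X$, and the concave function $q\mapsto U_i(q)-\eta_iq$ is maximized at $Q_i$. Since $\E_i[\Xb_0]=Q_i$, it follows from \eqref{eq:gap} that
\[
W(Y)-W(X)\le\frac1\rho\,\E\big[U_{\eps_0}(Q_{\eps_0})-U_{\eps_0}(\Xb_0)\big]=\frac{V^\star-\Vsp}{1-\alpha}.
\]
By \eqref{eq:gap}, \eqref{eq:compare} and Proposition~\ref{prop:transfer}, this is at most $2\Delta(F_{\rm ent})C^\star$. We conclude by Proposition~\ref{prop:mart}(b).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Acciaio et~al.(2013)]{ABPST}
B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer and J.~Temme (2013). A trajectorial interpretation of Doob's martingale inequalities. \emph{Ann. Appl. Probab.} 23(4).

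\bibitem[Ahuja et~al.(2018)]{ARY}
S.~Ahuja, W.~Ren and T.-W.~Yang (2018). Asymptotic analysis of mean field games with small common noise. \emph{Asymptot. Anal.} 106.

\bibitem[A\"id et~al.(2025)]{ABF}
R.~A\"id, M.~Basei and G.~Ferrari (2025). A stationary mean-field equilibrium model of irreversible investment in a two-regime economy. \emph{Oper. Res.} 73(5), 2351--2374. Numbering and assumptions are quoted from arXiv:2305.00541 (May 2023).

\bibitem[Bank and El~Karoui(2004)]{BEK}
P.~Bank and N.~El~Karoui (2004). A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.} 32(1B).

\bibitem[Cao et~al.(2023)]{CDF}
H.~Cao, J.~Dianetti and G.~Ferrari (2023). Stationary discounted and ergodic mean field games with singular controls. \emph{Math. Oper. Res.} 48(4).

\bibitem[Dianetti et~al.(2023)]{DFT}
J.~Dianetti, G.~Ferrari and I.~Tzouanas (2023). Ergodic mean-field games of singular control with regime-switching (extended version). arXiv:2307.12012.

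\bibitem[Dubins and Gilat(1978)]{DG}
L.~E.~Dubins and D.~Gilat (1978). On the distribution of maxima of martingales. \emph{Proc. Amer. Math. Soc.} 68(3).

\bibitem[Dumitrescu et~al.(2026)]{DGT}
R.~Dumitrescu, J.~Gutierrez~Pineda and P.~Tankov (2026). Fast and slow mean-field games. arXiv:2608.03376.

\bibitem[Ferrari(2015)]{Fe}
G.~Ferrari (2015). On an integral equation for the free-boundary of stochastic, irreversible investment problems. \emph{Ann. Appl. Probab.} 25(1).

\bibitem[Ifrach and Weintraub(2017)]{IW}
B.~Ifrach and G.~Y.~Weintraub (2017). A framework for dynamic oligopoly in concentrated industries. \emph{Rev. Econ. Stud.} 84(3).

\bibitem[Klaassen and Wellner(2020)]{KW}
C.~A.~J.~Klaassen and J.~A.~Wellner (2020). Hardy's inequality and its descendants. arXiv:2006.11818.

\bibitem[Krusell and Smith(1998)]{KS}
P.~Krusell and A.~A.~Smith (1998). Income and wealth heterogeneity in the macroeconomy. \emph{J. Polit. Econ.} 106(5).

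\bibitem[Kulpa(1997)]{Ku}
W.~Kulpa (1997). The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly} 104(6).

\bibitem[Moll and Ryzhik(2025)]{MR}
B.~Moll and L.~Ryzhik (2025). Mean field games without rational expectations. arXiv:2506.11838.

\bibitem[Riedel and Su(2011)]{RS}
F.~Riedel and X.~Su (2011). On irreversible investment. \emph{Finance Stoch.} 15(4).

\bibitem[Weintraub et~al.(2008)]{WBV08}
G.~Y.~Weintraub, C.~L.~Benkard and B.~Van~Roy (2008). Markov perfect industry dynamics with many firms. \emph{Econometrica} 76(6).

\bibitem[Weintraub et~al.(2010)]{WBV10}
G.~Y.~Weintraub, C.~L.~Benkard and B.~Van~Roy (2010). Computational methods for oblivious equilibrium. \emph{Oper. Res.} 58(4).

\end{thebibliography}

\end{document}
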